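\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\Sg{\mathcal{S}}
\def\MG{\mathcal{M}_\Gamma}
\def\Mall{\mathcal{M}_{all}}
\def\eps{\varepsilon}
\def\Ord{\mathrm{Ord}}
\def\id{\mathrm{id}}

\title{Driven networks and spatio-temporal symmetries,\\ a dichotomy under small disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contracting network passes the spatio-temporal symmetries of its input to its output. We determine how far contraction can be relaxed when subharmonic outputs are allowed. We consider $C^1$ systems with a compact input range, a finite symmetry group and a compact trapping region, under time-dependent $C^1$-small disturbances sharing the symmetry of the input. There are only two possibilities. Either suitable inputs and arbitrarily small disturbances produce subharmonics of every order, as well as responses that approach no subharmonic. Or, for all small disturbances, every response to every symmetric input converges to a subharmonic of uniformly bounded order. A geometric condition characterizes the second case. The orders then form a finite set closed under taking divisors, and every such nonempty set occurs for a planar system.
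\end{abstract}

\section{Introduction}

Neural circuits are often driven by rhythms in which a permutation of the cells has the same effect as a delay. Animal gaits are the classical example~\cite{GSBC}. One would like to know when a circuit that receives such a pattern reproduces it. G\'erard and Slotine~\cite{GS} showed that contraction~\cite{LS} is enough: in an equivariant contracting system, every solution acquires the spatio-temporal symmetry of the input. For purely spatial symmetries they needed only contraction toward the subspace $\Mall$ of full synchrony, in the sense of~\cite{PS}. They asked for a comparable relaxation in the spatio-temporal case, and doubted that one exists. The question matters because a contracting circuit forgets its initial state, and so cannot hold a memory.

Several sufficient conditions are known, mostly for the simplest symmetry, periodicity. Contraction is developed in~\cite{RBS,RS}, and small inputs are treated in~\cite{KK}. Bounded solutions also converge to periodic ones in some multistable classes: scalar equations~\cite{Massera}, systems that reduce to one dimension through a quadratic cone~\cite{RASmith}, and tridiagonal cooperative systems~\cite{HLSmith}. In strongly monotone systems, subharmonics can occur, and the periods of the stable ones are bounded~\cite{HP}. In the other direction, good behavior under constant inputs does not prevent chaos or loss of entrainment under periodic ones~\cite{Sontag,DS}. These results do not say what convergence requires of a general system.

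We give a necessary and sufficient condition, which we call \emph{laminarity}. Roughly, the directions that are neither contracting nor expanding must split into single lines. Moreover, two nearby trajectories that separate must not meet again along a weaker direction, or along the same line with their positions reversed. For systems with a compact input range, a finite symmetry group and a compact trapping region, Theorem~\ref{thm:main} shows that laminarity is equivalent to robust convergence of all responses to subharmonics. It is also equivalent to the robust absence of subharmonics of just one order. For instance, ruling out period doubling rules out chaos, for all periodic inputs at once, and leaves only finitely many orders. Throughout, ``robust'' refers to time-dependent disturbances that are small together with their Jacobians.

The methods come from $C^1$ dynamics. Deriving domination from a robust property by local perturbations goes back to Franks and Ma\~n\'e~\cite{Franks,Mane}. The closest result in spirit is Crovisier's theorem that any diffeomorphism of a compact manifold is $C^1$-approximated by a Morse--Smale diffeomorphism or by one with a horseshoe~\cite{Crovisier}. Splittings with one-dimensional central bundles appear for generic diffeomorphisms far from tangencies in~\cite{CSY}. Those results concern dense or generic sets of single maps. Time-dependent disturbances make perturbation easier here, but the conclusion must hold for every system, and uniformly over inputs of all periods. The uniformity comes from a counting argument.

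Section~\ref{sec:sym} states the theorem, Sections~\ref{sec:control} and~\ref{sec:conv} prove it, and Section~\ref{sec:ex} determines which sets of orders occur. We begin with the setting and the classical tools.

\section{Driven systems}

\subsection{Inputs, disturbances and subharmonics}
\label{sec:setting}

We study
\begin{equation}\label{eq:sys}
\dot x=g(x,u(t))+d(x,t),\qquad x\in\R^n,\quad u(t)\in U,
\end{equation}
under the following standing assumptions.
\begin{itemize}
\item $U$ is a compact metric space, and $g$ and $\partial g/\partial x$ are continuous.
\item A finite group $\Gamma$, possibly trivial, acts orthogonally on $\R^n$ and continuously on $U$, and $g(\gamma x,\gamma u)=\gamma g(x,u)$.
\item There is a compact $\Gamma$-invariant region $X$ with smooth boundary, on which $g$ points strictly inward for all $u$.
\end{itemize}
Inputs are piecewise continuous. The disturbance $d$ and its Jacobian $\partial d/\partial x$ are continuous except at isolated switching times. The \emph{size} of $d$ is $\sup(|d|+\|\partial d/\partial x\|)$, and is always small enough for $X$ to remain trapping. All solutions and orbits are taken in $X$. We may therefore multiply $g$ and $d$ by a fixed invariant cutoff function.

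As in~\cite{GS}, a spatio-temporal symmetry $h=(\gamma,T)$, with $\gamma\in\Gamma$ and $T>0$, acts on signals by $(hx)(t)=\gamma x(t+T)$. An \emph{$\eps$-forcing} is a triple $(h,u,d)$ where $d$ has size less than $\eps$ and
\[
hu=u,\qquad d(\gamma x,t)=\gamma d(x,t+T).
\]
Then $h$ maps solutions to solutions. A solution has \emph{order} $k$ if $k\geq1$ is the least integer with $h^kx=x$. Order one means that the output has the symmetry of the input. For $\gamma=\id$ this is the usual order of a subharmonic.

Let $\Ord_\eps\subset\N=\{1,2,\dots\}$ be the set of orders that occur under $\eps$-forcings, and let
\[
\Ord=\bigcap_{\eps>0}\Ord_\eps .
\]
These sets are closed under taking divisors, since a solution of order $ab$ for $h$ has order $b$ for $h^a$.

\subsection{Period maps}

The \emph{period map} of a forcing is $P:x(0)\mapsto\gamma x(T)$. Solutions of order $k$ correspond to orbits of $P$ of least period $k$. A solution converges to one of finite order exactly when its $P$-orbit converges to a periodic orbit.

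Let $\D$ be the set of $C^1$ diffeomorphisms of $\R^n$ that send $X$ into its interior and agree with an element of $\Gamma$ outside a compact set. We use the uniform $C^1$ distance, truncated at $1$. For a compact family $\F\subset\D$, let $\F_\eps$ be its open $\eps$-neighborhood. Let $\Sg_\eps$ be the set of finite compositions of elements of $\F_\eps$.

The \emph{family of the system} is the closure of the set of maps $x(0)\mapsto\gamma x(t_1)$, for $d=0$, all inputs, all $\gamma\in\Gamma$ and all $t_1\in[1,2]$.

\begin{lem}\label{lem:maps}
The family $\F$ of the system is a compact subset of $\D$. For every $\eps>0$ there is $\delta>0$ such that:
\begin{enumerate}
\item[(a)] every element of $\Sg_\delta$ agrees on $X$ with the period map of an $\eps$-forcing;
\item[(b)] the period map $P$ of a $\delta$-forcing satisfies $P^m\in\Sg_\eps$ whenever $mT\geq1$.
\end{enumerate}
\end{lem}

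The proof is in Appendix~\ref{app:maps}.

\subsection{Basic results}

Let $\theta$ be a homeomorphism of a compact metric space. A \emph{$\delta$-chain} is a sequence $\omega_0,\dots,\omega_\ell$, with $\ell\geq1$, in which $\omega_{t+1}$ is within $\delta$ of $\theta\omega_t$. A nonempty compact invariant set $\Lambda$ is \emph{chain transitive} if, for every $\delta$, any point of $\Lambda$ is joined to any other by a $\delta$-chain in $\Lambda$. For fixed $\delta$, compactness allows chains of bounded length.

For a continuous map $A$ with values in $GL(n,\R)$, write $A^t(\omega)=A(\theta^{t-1}\omega)\cdots A(\omega)$, with the usual extension to $t\leq0$.

\begin{thm}[Selgrade]\label{thm:selgrade}
Over a chain transitive set there is a unique splitting of $\R^n$ into continuous invariant bundles $V_1,\dots,V_m$ with the following properties.
\begin{itemize}
\item The induced map on the projective bundle of each $V_i$ is chain transitive.
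\item The splitting is dominated: there are $C>0$ and $\lambda<1$ such that $|A^t(\omega)\xi|\leq C\lambda^t|A^t(\omega)\xi'|$ for $t\geq0$, $i<j$ and unit vectors $\xi\in V_i(\omega)$, $\xi'\in V_j(\omega)$.
\end{itemize}
\end{thm}

See~\cite{Selgrade} and~\cite[Chapter 5]{CK}; the version for maps follows by suspension. We also use four standard facts.
\begin{itemize}
\item A dominated splitting over $\Lambda$ extends, continuously and invariantly, to the orbits that stay in a small neighborhood of $\Lambda$~\cite[Appendix B]{BDV}.
\item (Pugh) A nonwandering point of a $C^1$ diffeomorphism of a compact manifold is periodic for diffeomorphisms arbitrarily $C^1$-close to it~\cite{Pugh,PR}. This applies in $\D$, whose elements extend to the sphere.
\item (Birkhoff--Smale) If a hyperbolic fixed point has a transverse homoclinic point, then some iterate of the map is conjugate to the full two-shift on an invariant set near the homoclinic orbit~\cite{KH}.
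\item (Denjoy) There is an orientation-preserving $C^1$ diffeomorphism of the circle with an invariant Cantor set and no periodic point~\cite{KH}.
\end{itemize}

\section{Symmetries and laminarity}
\label{sec:sym}

\subsection{Laminar systems}

Let $\F\subset\D$ be compact. A \emph{trajectory} is a sequence $\omega=(F_t,x_t)_{t\in\Z}$ in $\F\times X$ with $x_{t+1}=F_t(x_t)$. The trajectories form a compact space $\Sigma$ for a product metric, and the shift $\theta$ acts on it. Put
\[
F(\omega)=F_0,\qquad x(\omega)=x_0,\qquad A(\omega)=DF_0(x_0).
\]
The points $x(\omega)$ lie in a compact subset of the interior of $X$.

Let $\Lambda\subset\Sigma$ be chain transitive. Call a bundle of Theorem~\ref{thm:selgrade} \emph{neutral} if it is neither uniformly contracted nor uniformly expanded. By domination, the contracted bundles come first and the expanded ones last. Grouping them gives a dominated splitting
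\begin{equation}\label{eq:split}
\R^n=E_0\oplus E_1\oplus\dots\oplus E_c\oplus E_{c+1}.
\end{equation}
Here $E_0=E^s$ is contracted, $E_{c+1}=E^u$ is expanded, and $E_1,\dots,E_c$ are neutral. Any of the three groups may be absent.

Suppose that $E_i$ is a line and $\delta$ is small. Along a $\delta$-chain, a unit vector $e_0\in E_i(\omega_0)$ then has a \emph{continuation}: $e_{t+1}$ is the unit vector of $E_i(\omega_{t+1})$ close to the direction of $A(\omega_t)e_t$.

\begin{defn}
A \emph{$\delta$-excursion} over $\Lambda$ consists of maps $G_0,\dots,G_{\ell-1}\in\D$, two distinct orbits $x_{t+1}=G_t(x_t)$ and $y_{t+1}=G_t(y_t)$, and two $\delta$-chains $(\omega_t)$, $(\omega'_t)$ in $\Lambda$, such that:
\begin{itemize}
\item $x_t$ is within $\delta$ of $x(\omega_t)$, and $y_t$ is within $\delta$ of $x(\omega'_t)$;
\item $G_t$ is within $\delta$ of both $F(\omega_t)$ and $F(\omega'_t)$;
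\item $\omega_0=\omega'_0$ and $\omega_\ell=\omega'_\ell$.
\end{itemize}
Its \emph{gaps} are $v_t=y_t-x_t$. It is \emph{descending} if $v_0$ is within angle $\delta$ of $E_j(\omega_0)$ and $v_\ell$ is within angle $\delta$ of $E_i(\omega_\ell)$, for some $i<j$. It is \emph{reversing} if $v_0$ is within angle $\delta$ of a unit vector $e_0$ of a neutral line and $v_\ell$ is within angle $\delta$ of $-e_\ell$, where $e_t$ is the continuation along $(\omega_t)$.
\end{defn}

The first and last gaps have length at most $2\delta$. In between, the two orbits may be far apart.

\begin{defn}
The family $\F$ is \emph{laminar} if, for every chain transitive $\Lambda\subset\Sigma$,
\begin{enumerate}
\item[(L1)] every neutral bundle is a line;
\item[(L2)] for all small enough $\delta$, no $\delta$-excursion over $\Lambda$ is descending or reversing.
\end{enumerate}
The system (\ref{eq:sys}) is laminar if its family is.
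\end{defn}

\begin{rem}
A uniformly contracting system is laminar, since (\ref{eq:split}) reduces to $E^s$. A scalar system is laminar whatever its number of stable states, since two solutions on a line cannot pass each other.
\end{rem}

\subsection{The dichotomy}

\begin{thm}\label{thm:main}
Under the assumptions of Section~\ref{sec:setting}, the following are equivalent.
\begin{enumerate}
\item[(i)] The system is laminar.
\item[(ii)] For some $q\in\N$ and $\eps>0$, no $\eps$-forcing has a solution of order $q$.
\item[(iii)] For some $\eps>0$, under every $\eps$-forcing, every solution converges to a solution of finite order.
\item[(iv)] For some $\eps>0$ and $K\in\N$, under every $\eps$-forcing, every solution converges to a solution of order at most $K$.
\end{enumerate}
\end{thm}

The theorem rests on three statements about an arbitrary compact family $\F\subset\D$. Periods are always least periods.

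\begin{prop}\label{prop:wild}
If $\F$ is not laminar, then for every $\eps>0$ the maps of $\Sg_\eps$ have orbits of all periods, and one of them has an orbit that converges to no periodic orbit.
\end{prop}

\begin{prop}\label{prop:bound}
If $\F$ is laminar, then for some $\eps>0$ the periodic orbits of all maps of $\Sg_\eps$ have uniformly bounded periods.
\end{prop}

\begin{prop}\label{prop:conv}
If the periods in $\Sg_\eps$ are bounded, then every orbit of every map of $\Sg_\eps$ converges to a periodic orbit.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (iv) implies (ii) and (iii). Each of these implies (i), by Proposition~\ref{prop:wild} and Lemma~\ref{lem:maps}(a). Assume (i), and let $P$ be the period map of a forcing with small disturbance. By Lemma~\ref{lem:maps}(b), Propositions~\ref{prop:bound} and~\ref{prop:conv} apply to $P^m$ for all large $m$. So every orbit of $P$ converges to a periodic orbit. If that orbit has period $k$, it also has period $k$ for $P^m$ when $m$ is prime to $k$. Hence $k$ is uniformly bounded.
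\end{proof}

\begin{cor}\label{cor:ord}
Either $\Ord=\N$, or $\Ord$ is finite, nonempty and equal to $\Ord_\eps$ for all small $\eps$. In particular, the following are equivalent:
\begin{itemize}
\item for some $\eps>0$, under every $\eps$-forcing $(h,u,d)$, every solution converges to an $h$-symmetric solution;
\item $\Ord$ contains no prime.
\end{itemize}
\end{cor}

\begin{proof}
If $\Ord\neq\N$ then (ii), hence (iv), holds. The sets $\Ord_\eps$ are then finite and nonempty for small $\eps$. They decrease as $\eps$ decreases, so they stabilize. If $\Ord$ contains no prime, it follows that $\Ord_\eps=\{1\}$ for small $\eps$, and (iv) gives the first property. Conversely, a solution of prime order does not converge to a solution of order one.
\end{proof}

\begin{rem}\label{rem:affine}
For $q=2$, it suffices to test (ii) with small disturbances that are affine in $x$ on $X$. Indeed, along the two solutions $x$ and $hx$, a disturbance of size $\eps$ can be replaced by an affine one of size $O(\eps)$ with the same values.
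\end{rem}

\subsection{The synchrony subspace}

In networks with enough symmetry, a local form of contraction toward synchrony is necessary. Let $\MG$ be the subspace fixed by $\Gamma$. Assume that $\MG^\perp$ contains no $\Gamma$-invariant line. This holds, with $\MG=\Mall$, for the rotations of a ring of odd length and for all permutations of three or more cells. Call a trajectory \emph{synchronous} if its points lie in $\MG$ and its maps commute with $\Gamma$.

\begin{cor}\label{cor:sync}
Under this assumption, let the system be laminar and let $\Lambda$ be a chain transitive set of synchronous trajectories. If the linearized dynamics on $\MG^\perp$ tends to zero along one trajectory of $\Lambda$, then it does so uniformly exponentially along all of them.
\end{cor}

\begin{proof}
Since $A$ commutes with $\Gamma$, uniqueness makes each bundle $\Gamma$-invariant. Each is therefore the sum of its intersections with $\MG$ and $\MG^\perp$. By (L1) the neutral bundles lie in $\MG$. The dimension of $E^u\cap\MG^\perp$ is locally constant and invariant, hence constant on $\Lambda$. It vanishes on one trajectory, so $\MG^\perp\subset E^s$.
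\end{proof}

\section{Control}
\label{sec:control}

\subsection{Main idea}

This section proves Proposition~\ref{prop:wild}. A short segment in a neutral direction can be carried anywhere in $\Lambda$, resized, and reparametrized by any increasing map. If two pieces of it can also be exchanged, then the segment can imitate a circle map. We show that a failure of laminarity gives either such an exchange or a homoclinic orbit.

Fix $\eps>0$ and a chain transitive set $\Lambda$. We write $o(1)$ for quantities that tend to zero with $\delta$, uniformly in the maps, points and chains involved. Changes of maps are compactly supported and measured in the $C^1$ norm. The next lemma is a form of Franks' lemma~\cite{Franks}, proved in Appendix~\ref{app:local}.

\begin{lem}\label{lem:local}
Let $G\in\F_\delta$ and let $x\neq y$ be points of $X$.
\begin{enumerate}
\item[(a)] If $|x'-G(x)|\leq\delta$ and $\|B-DG(x)\|\leq\delta$, a change of size $o(1)$ makes $G$ equal to $z\mapsto x'+B(z-x)$ on the ball of radius $\delta$ about $x$.
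\item[(b)] If $|y'-G(y)|\leq\delta|y-x|$ and $\|B-DG(y)\|\leq\delta$, a change of size $o(1)$, supported within distance $|y-x|/2$ of $y$, makes $G$ equal to $z\mapsto y'+B(z-y)$ near $y$.
\item[(c)] Let $0<|\xi|\leq1$, and let $b:\R\to\R^n$ be $C^1$, supported in $[-1,1]$, with $|b'|\leq\delta|\xi|$. Some diffeomorphism within $o(1)$ of the identity sends $x+s\xi$ to $x+s\xi+b(s)$ for all $s$.
\end{enumerate}
\end{lem}

Call two couples $(x,x+v)$ and $(\tilde x,\tilde x+\tilde v)$ \emph{$\delta$-close} if
\begin{equation}\label{eq:close}
|x-\tilde x|\leq\delta,\qquad |v-\tilde v|\leq\delta\min(|v|,|\tilde v|).
\end{equation}
Since $G(x+v)-G(x)=\int_0^1DG(x+sv)v\,ds$, a map $G\in\F_\delta$ sends $\delta$-close couples to $o(1)$-close couples. By (a) and (b), we can therefore replace the initial or final couple of a step by a $\delta$-close one, at a cost $o(1)$ in the map. Note also that composing an element of $\F_{\eps/2}$, on either side, with a map close enough to the identity gives an element of $\F_\eps$.

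\subsection{Moving a segment}

A \emph{linear $\delta$-chain} is a $\delta$-chain in $\Lambda$ together with nonzero vectors $\xi_t$ such that
\[
|\xi_{t+1}-A(\omega_t)\xi_t|\leq\delta|\xi_t|.
\]
Let $E$ be a neutral bundle, of any dimension.

\begin{lem}\label{lem:scale}
For each $\delta>0$ there is $C$ with the following property. For all nonzero $\xi\in E(\omega)$ and $\xi'\in E(\omega')$, there are a sign $\tau$ and arbitrarily long linear $\delta$-chains from $(\omega,\xi)$ to $(\omega',\tau\xi')$ along which $|\xi_t|\leq C\max(|\xi|,|\xi'|)$.
\end{lem}

\begin{proof}
By Theorem~\ref{thm:selgrade}, any line of $E$ is joined to any other by a linear $\delta/2$-chain of bounded length, which changes norms by a bounded factor. Call these chains transitions.

As $E$ is not uniformly expanded, for every $L$ it contains a unit vector $\zeta$ with $|A^L\zeta|\leq2$. Follow $\zeta$ for $L$ steps, multiplying by $1-\kappa$ at each step, where $\kappa>0$ is small compared with $\delta$. Then return to the line of $\zeta$ by a transition. For large $L$ this is a loop that at least halves norms. Since $E$ is not uniformly contracted, we get in the same way a loop that at least doubles them.

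Starting from $\xi$, go to the first loop and run it $a$ times. Go to the second loop, run it $b$ times, and go to the line of $\xi'$. For large $a$, take the least $b$ for which the final norm is at least $|\xi'|$. The final norm is then $M|\xi'|$ with $M\geq1$ bounded, and all norms obey the stated bound. Multiply $\xi_t$ by $M^{-t/\ell}$, where $\ell$ is the total length. For large $a$ the result is a linear $\delta$-chain ending at $\pm\xi'$. One sign occurs for infinitely many $a$.
\end{proof}

A \emph{reparametrization} is an increasing $C^1$ diffeomorphism of $\R$ equal to the identity outside $[-1,1]$.

\begin{lem}\label{lem:line}
There is $\rho>0$ with the following property. For nonzero $\xi\in E(\omega)$ and $\xi'\in E(\omega')$ of norm at most $\rho$, there is a sign $\tau$ such that, for every reparametrization $\phi$, some $P\in\Sg_\eps$ satisfies
\[
P\big(x(\omega)+s\xi\big)=x(\omega')+\tau\phi(s)\xi',\qquad |s|\leq1.
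\]
\end{lem}

\begin{proof}
Take $\delta$ small, $\rho=\delta/C$, and a chain of length $\ell$ from Lemma~\ref{lem:scale}. Choose $B_t$ within $\delta$ of $A(\omega_t)$ with $B_t\xi_t=\xi_{t+1}$. Lemma~\ref{lem:local}(a) gives $G_t\in\F_{\eps/2}$ sending $x(\omega_t)+s\xi_t$ to $x(\omega_{t+1})+s\xi_{t+1}$ for $|s|\leq1$.

Put $\phi_t=\id+\frac t\ell(\phi-\id)$. The maps $\phi_{t+1}\circ\phi_t^{-1}$ compose to $\phi$, and they tend to the identity in $C^1$ as $\ell\to\infty$. By Lemma~\ref{lem:local}(c), each is induced on the $t$-th segment by a diffeomorphism $H_t$ close to the identity. Let $P$ be the composition of the maps $G_t\circ H_t$.
\end{proof}

\subsection{Exchanging two segments}

Fix $\xi\in E(\omega)$ with $0<|\xi|\leq\rho$. Let $\psi$ be a $C^1$ embedding into $(-1,1)$ of a finite union of compact intervals of $(-1,1)$. We say that $\psi$ is \emph{realized} if some $P\in\Sg_\eps$ sends $x(\omega)+s\xi$ to $x(\omega)+\psi(s)\xi$ on its domain.

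Realized maps can be composed. Every increasing $\psi$ extends to a reparametrization, so it is realized by Lemma~\ref{lem:line} with $\xi'=\xi$. (If $\tau=-1$, apply the lemma once more with $\phi=\id$.) An \emph{exchange} is an embedding of two disjoint intervals $J_0<J_1$ that is increasing on each and satisfies $\psi(J_1)<\psi(J_0)$.

\begin{lem}\label{lem:exchange}
If an exchange is realized, the conclusion of Proposition~\ref{prop:wild} holds for $\eps$.
\end{lem}

\begin{proof}
Any exchange is obtained from any other by composing with increasing maps on both sides. So all exchanges are realized. Given $s_1<\dots<s_q$ with $q\geq2$, some exchange sends $s_q$ to $s_1$ and each other $s_a$ to $s_{a+1}$. This gives period $q$, and an iterate gives period one.

Next, let $f$ be a Denjoy diffeomorphism, and let $W$ be an open arc whose closure lies in a gap of the Cantor set. Identify the complement of $W$ with an interval. Removing $f^{-1}(W)$ leaves two intervals, which contain the Cantor set, and $f$ is an exchange on them. No orbit in the Cantor set converges to a periodic orbit.
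\end{proof}

\begin{lem}\label{lem:plane}
If {\rm(L1)} fails, an exchange is realized.
\end{lem}

\begin{proof}
Let $E$ be neutral with $\dim E\geq2$, and take a plane $\Pi\subset E(\omega)$. We choose $\kappa$ small in terms of $\eps$, then $L$ large, then $r$ small.

Let $e_0$ be a unit vector of $\Pi$ least expanded by $A^L$. Take orthonormal bases $(e_t,n_t)$ of $A^t\Pi$, with $e_t$ along $A^te_0$, in which each step is triangular with positive diagonal $(\alpha_t,\beta_t)$. The products $\prod\alpha_t\leq\prod\beta_t$ are the singular values of $A^L$ on $\Pi$. Replace each $\beta_t$ by $(1+\kappa)\beta_t$, and let $B$ be the product of the modified steps. Then
\[
|Be_0|\leq(1+\kappa)^{-L}|Bn_0|.
\]
Put $x=x(\omega)$ and $x'=x(\theta^L\omega)$. By Lemma~\ref{lem:local}(a), a composition of $L$ maps of $\F_{\eps/2}$ equals $z\mapsto x'+B(z-x)$ near $x$.

Set $\xi=re_0$, $\xi'=r\kappa Bn_0$ and $\zeta=rBe_0$. Note that $\xi'\in E(\theta^L\omega)$. Let $\tau$ be the sign given by Lemma~\ref{lem:line} for going from $\xi'$ to $\xi$. Fix an odd $C^1$ function $\psi$, supported in $[-1,1]$, with $\psi(s)=s-\frac12$ on $J_1=[\frac18,\frac38]$. It is an exchange of $J_0=-J_1$ and $J_1$, and $\psi\circ\psi=\id$ there.

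Before the first step, use Lemma~\ref{lem:local}(c) to move $x+s\xi$ to $x+s\xi+\tau\psi(s)r\kappa n_0$. After the $L$ steps, the point with parameter $s\in J_0\cup J_1$ is at
\[
x'+\sigma\xi'+\tau\psi(\sigma)\zeta,\qquad \sigma=\tau\psi(s).
\]
The ratio $|\zeta|/|\xi'|\leq\kappa^{-1}(1+\kappa)^{-L}$ is as small as we wish. So the inverse of a map from Lemma~\ref{lem:local}(c) removes the last term. Lemma~\ref{lem:line} with $\phi=\id$ then brings the point to $x+\psi(s)\xi$.
\end{proof}

From now on we assume that (L1) holds on $\Lambda$.

\begin{lem}\label{lem:reverse}
If reversing $\delta$-excursions exist for arbitrarily small $\delta$, an exchange is realized.
\end{lem}

\begin{proof}
Take such an excursion with $\delta$ small. Let $e_t$ and $e'_t$ be the continuations of $e_0$ along the two chains, so that $e'_\ell=\pm e_\ell$. Put $\xi=2|v_0|e_0$ and $\xi'=2|v_\ell|e_\ell$. Their norms are at most $4\delta\leq\rho$.

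By Lemma~\ref{lem:local}, changes of size $o(1)$ give the following. The initial points are $x(\omega_0)$ and $x(\omega_0)+\xi/2$. The final points are $x(\omega_\ell)$ and $x(\omega_\ell)-\xi'/2$. Each $G_t$ is affine near $x_t$ and sends $e_t$ to a positive multiple of $e_{t+1}$, and the same holds near $y_t$ for $e'_t$.

Now return from $\xi'$ to $\xi$ by Lemma~\ref{lem:line}. This realizes $\tau\psi$, where $\psi$ is affine on small intervals about $0$ and $\frac12$, is increasing on the first, and satisfies $\psi(0)=0$ and $\psi(\frac12)=-\frac12$.

If a realized map is decreasing on some interval, then composing it with increasing maps realizes the reflection $s\mapsto-s$ on any compact subinterval of $(-1,1)$. Hence $\psi$ is realized, whatever the sign $\tau$. If $\psi$ is increasing near $\frac12$, it is an exchange. Otherwise the reflection is realized. In that case apply $\psi$ twice, with suitable increasing maps before each use, and then reflect. Writing a bar for reversed orientation, two intervals listed from left to right become
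\[
(J_0,J_1)\to(\bar J_1,J_0)\to(\bar J_0,\bar J_1)\to(J_1,J_0).
\]
This is an exchange.
\end{proof}

\subsection{Descending excursions}

\begin{proof}[Proof of Proposition~\ref{prop:wild}]
By Lemmas~\ref{lem:exchange}--\ref{lem:reverse}, one case remains. For some $i<j$, there are $\delta$-excursions descending from $E_j$ to $E_i$ with arbitrarily small $\delta$.

\emph{Suppose that $E_j$ is neutral.} Let $e_0\in E_j(\omega_0)$ be the unit vector near the direction of $v_0$, with continuation $e_t$. Fix a small $\kappa$. By domination, choose $L$ with $|A^Lw|\leq\kappa^2|A^Le|$ for all unit $w\in E_i$ and $e\in E_j$ over the same point. Change the last map so that the final gap becomes $v_\ell-\kappa|v_\ell|e_\ell$. Then prolong both orbits and both chains for $L$ steps along the trajectory $\omega_\ell$. For $\delta$ small compared with $\kappa$ and $L$, the gap follows the linearization closely. It therefore ends within angle $O(\kappa)$ of $-e_{\ell+L}$. Letting $\kappa\to0$ gives reversing excursions of arbitrary precision, and Lemma~\ref{lem:reverse} applies.

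\emph{Suppose that $E_i$ is neutral.} Choose a unit vector $e_0\in E_i(\omega_0)$ whose continuation has $-e_\ell$ near the direction of $v_\ell$. Replace the initial gap by $v_0+\kappa|v_0|e_0$, changing only the first map. Prolong backward for $L$ steps along the past of $\omega_0$. In backward time $E_i$ dominates $E_j$, so we again obtain reversing excursions of arbitrary precision.

\emph{Suppose that $E_j=E^u$ and $E_i=E^s$.} Complete $(\omega_t)$ to a $\delta$-chain in $\Lambda$ that repeats every $L$ steps. We can take $L$ as large as we like. Write $p_t=x(\omega_t)$. Choose $L$-periodic matrices $B_t=A(\omega_t)+o(1)$ that carry the splitting at $\omega_t$ to the splitting at $\omega_{t+1}$. For small $\delta$, their products contract $E^s$ and expand $E^u$ exponentially, with constants independent of the chain. Rescale $B_0$ slightly on the neutral lines, so that $B_{L-1}\cdots B_0$ is hyperbolic.

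Project $v_0$ to $E^u$ and $v_\ell$ to $E^s$. Extend the gaps to all $t\in\Z$ by $v_{t+1}=B_tv_t$ for $t<0$ and $t\geq\ell$. For $t\leq0$ and $t\geq\ell$ they are bounded by $C\delta$, and they decay exponentially with the distance from $t$ to $[0,\ell]$.

By Lemma~\ref{lem:local}(a), change $F(\omega_t)$ by $o(1)$ so that it equals $z\mapsto p_{t+1}+B_t(z-p_t)$ within distance $C\delta$ of $p_t$. For $0\leq t<\ell$, the new map sends $p_t+v_t$ to within $o(1)|v_t|$ of $p_{t+1}+v_{t+1}$. Remove this error by Lemma~\ref{lem:local}(b). For large $L$ we have $|v_{t+mL}|<|v_t|/2$ for these $t$ and all $m\neq0$. So the correction affects neither $p_t$ nor the points $p_t+v_{t+mL}$.

The composition $P\in\Sg_\eps$ of the $L$ maps has a hyperbolic fixed point $p_0$ with homoclinic orbit $(p_0+v_{mL})_{m\in\Z}$. An arbitrarily small change of the derivative at one point of this orbit makes it transverse. By the Birkhoff--Smale theorem, an iterate of $P$ contains a full two-shift. This iterate lies in $\Sg_\eps$ and has all the required orbits.
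\end{proof}

\section{Laminarity yields convergence}
\label{sec:conv}

\subsection{Bounded periods}

The idea is to count, for each point of a periodic orbit, how many other points of the orbit lie ahead of it. The period map permutes the points transitively, so this count takes very few values. Laminarity forces it to differ at points that are very close to each other.

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Suppose that maps $P_\nu\in\Sg_{1/\nu}$ have periodic orbits $Z_\nu$ with $|Z_\nu|\to\infty$. Adding their factors to $\F$ gives a compact family. For $p\in Z_\nu$, let $\omega^p$ be the trajectory through $p$ obtained by repeating the factors of $P_\nu$. These trajectories lie on one finite orbit $O_\nu$ of the shift.

Along a subsequence, $O_\nu$ converges in the Hausdorff metric to a compact invariant set $\Lambda\subset\Sigma$. It is chain transitive, being a limit of periodic orbits. After discarding finitely many $\nu$, the splitting (\ref{eq:split}) extends continuously and invariantly to the compact set $\Lambda\cup\bigcup_\nu O_\nu$. Fix a small $\delta$ as in (L2), such that distinct bundles make angles larger than $10\delta$.

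\medskip\noindent\emph{Step 1: chains of pairs.}
A \emph{pair} $(\omega,\omega')$ consists of two distinct elements of one $O_\nu$ with the same sequence of maps. Its gap is $v=x(\omega')-x(\omega)\neq0$. The distance between $\omega$ and $\omega'$ tends to zero uniformly with $|v|$. A \emph{marked pair} also carries a unit vector $e$ of a neutral line at $\omega$. The shift acts on marks by $e\mapsto Ae/|Ae|$. Every marked pair is periodic under the shift.

Two pairs are \emph{$\eta$-close} if corresponding trajectories, and marks if present, are within $\eta$, and the couples of points are $\eta$-close in the sense of (\ref{eq:close}). In an \emph{$\eta$-chain of pairs}, the shift of each pair is $\eta$-close to the next, and $\nu$ is fixed.

Fix $\eta$ small enough, and let $\nu$ be large. An $\eta$-chain whose end gaps have length at most $\eta$ then gives a $\delta$-excursion over $\Lambda$. Indeed, Lemma~\ref{lem:local} absorbs the jumps into the maps. We replace each trajectory by a nearby element of $\Lambda$, using a single element for both members at either end. The marks stay on the same neutral line bundle and follow its continuation. By (L2), such a chain therefore cannot
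\begin{enumerate}
\item[(A)] have its gap start within angle $\delta/2$ of $E_j$ and end within angle $\delta/2$ of $E_i$, with $i<j$;
\item[(B)] have its gap start within angle $\delta/2$ of the mark and end within angle $\delta/2$ of minus the mark.
\end{enumerate}

\medskip\noindent\emph{Step 2: short gaps are neutral.}
We claim that there is $r\in(0,\eta]$ such that, for large $\nu$, every gap of length at most $r$ is within angle $\delta/2$ of a neutral line.

Take any sequence of pairs with $\nu\to\infty$ and $|v|\to0$, along which $\omega$ converges in $\Lambda$ and $v/|v|\to\xi$. It suffices to show that $\xi$ lies in a neutral line. The gap $v_t$ after $t$ shifts satisfies $v_t/|v|\to A^t\xi$ for each $t\in\Z$.

Let $i$ and $j$ be the least and greatest indices of nonzero components of $\xi$. For large $L$, domination puts $A^L\xi$ within angle $\delta/4$ of $E_j$, and $A^{-L}\xi$ within angle $\delta/4$ of $E_i$. Each pair is periodic, so its orbit leads from its position at time $L$ to its position at time $-L$. By (A), $i=j$. Thus $\xi$ lies in a single bundle.

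Now shift each pair to a time at which its gap is shortest, and pass to a further subsequence. The same argument gives a limit $\xi'$ in a single bundle. Since $|A^t\xi'|\geq1$ for all $t\in\Z$, that bundle is neither $E^s$ nor $E^u$. The periodic orbit joins the original and shifted pairs in both directions. By (A) the two bundles have the same index, which proves the claim.

\medskip\noindent\emph{Step 3: positive pairs.}
Call two marked pairs \emph{equivalent} if $\eta$-chains lead from each to the other. By periodicity, a marked pair is equivalent to its shifts, and to every marked pair $\eta$-close to it.

Call a marked pair \emph{aligned} if its gap has length at most $r$ and is within angle $\delta/2$ of its mark. Call it \emph{positive} if it is equivalent to an aligned one. Then
\begin{equation}\label{eq:aligned}
\text{every positive marked pair with $|v|\leq r$ is aligned.}
\end{equation}
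Indeed, its gap is near a neutral line by Step 2. This is the line of the mark by (A), and the sign is correct by (B).

\medskip\noindent\emph{Step 4: counting.}
For $p\in Z_\nu$ and a unit vector $e$ of a neutral line at $\omega^p$, let
\[
N(p,e)=\#\{z\in Z_\nu\setminus\{p\}:\ (\omega^p,\omega^z,e)\text{ is positive}\}.
\]
This number is unchanged when $P_\nu$ is applied to $p$ and $e$. Since $Z_\nu$ is a single orbit and a line has two unit vectors, $N$ takes at most two values on each neutral line bundle.

Fix $r_1>0$ much smaller than $\eta r$, independently of $\nu$. Let $p,p'\in Z_\nu$ satisfy $0<|p'-p|\leq r_1$. By Step 2, some mark $e$ makes $(\omega^p,\omega^{p'},e)$ aligned. Let $e'$ be the unit vector near $e$ in the same bundle at $\omega^{p'}$. We claim that
\begin{equation}\label{eq:count}
N(p,e)>N(p',e').
\end{equation}
Let $z$ be counted in $N(p',e')$.
\begin{itemize}
\item Suppose that $|z-p'|\geq r/2$. For $r_1$ small, $(\omega^p,\omega^z,e)$ is $\eta$-close to $(\omega^{p'},\omega^z,e')$, so it is positive.
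\item Suppose that $|z-p'|<r/2$. By (\ref{eq:aligned}), $z-p'$ lies in the convex cone of angle $\delta$ about $e$. So does $p'-p$. Their sum $z-p$ is therefore nonzero, lies in this cone, and has length at most $r$. By Step 2 and the separation of the bundles, it is within angle $\delta/2$ of $e$. So $(\omega^p,\omega^z,e)$ is aligned.
\end{itemize}
In both cases $z$ is counted in $N(p,e)$. The point $p'$ is counted there too, and is not counted in $N(p',e')$. This proves (\ref{eq:count}).

Finally, take a subset of $Z_\nu$ of diameter at most $r_1$, and orient the neutral lines consistently over it by unit vectors $e_1,\dots,e_c$. By Step 2, any two of its points, taken in a suitable order, are aligned along some $e_i$. By (\ref{eq:count}), the map
\[
p\mapsto\big(N(p,e_1),\dots,N(p,e_c)\big)
\]
is injective on the subset. It takes at most $2^c\leq2^n$ values. Covering $X$ by finitely many sets of diameter $r_1$ bounds $|Z_\nu|$, a contradiction.
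\end{proof}

\subsection{Convergence}

The last step uses the classical idea that an orbit cannot drift past a fixed point along a one-dimensional center, as in~\cite{HR}.

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Let $K$ bound the periods, and take $P\in\Sg_\eps$ and $x\in X$. Any limit point $p$ of the orbit of $x$ is nonwandering. By Pugh's lemma, it is periodic for arbitrarily small perturbations of $P$. Cut off away from $X$ and absorbed into the last factor, these lie in $\Sg_\eps$. So their periods are at most $K$, and in the limit $P^{K!}(p)=p$.

Put $Q=(P^{K!})^2$, and let $Y$ be the set of limit points of $(Q^ax)_{a\geq0}$. It consists of fixed points of $Q$. Hence $|Q^{a+1}x-Q^ax|\to0$, and $Y$ is connected. We must show that $Y$ is a single point. Suppose that it is not.

A small neighborhood of the finite family of factors of $P$ lies in $\F_\eps$. By Proposition~\ref{prop:wild}, this finite family is laminar. Let $\Lambda$ consist of all shifts of the periodic trajectories $\omega^p$, $p\in Y$, obtained by repeating these factors. It is chain transitive, because $Y$ is connected.

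Fix $p\in Y$. It is not an isolated fixed point, so $DQ(p)-I$ has a nonzero kernel. By domination this kernel lies in a single bundle. That bundle is neutral, hence a line $E_i(\omega^p)$. By the implicit function theorem, the fixed points of $Q$ near $p$ lie on a $C^1$ curve tangent to this line.

Given $\delta>0$, choose distinct $p_1,p_2,p_3\in Y$, very close to $p$ and in this order along the curve. For a suitable unit vector $e\in E_i(\omega^{p_2})$, the vector $p_3-p_2$ is within angle $\delta/2$ of $e$, and $p_1-p_2$ is within angle $\delta/2$ of $-e$. Choose large $a<b$ with $Q^ax$ very close to $p_3$ and $Q^bx$ very close to $p_1$.

Between these times the orbit of $x$ under $Q$ stays near $Y$. So, under the factors of $P$, it follows a $\delta$-chain in $\Lambda$, which we may take to begin and end at $\omega^{p_2}$. Together with the orbit of $p_2$ it forms a $\delta$-excursion. The matrix $DQ(p_2)$ is the square of a matrix preserving $E_i(\omega^{p_2})$, so the continuation of $e$ ends at $e$. The excursion is therefore reversing, contrary to (L2).
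\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Cells at a Hopf point}

Suppose that, for some constant input, there is an equilibrium in $X$ with two eigenvalues on the imaginary axis. Over the corresponding constant trajectory they belong to the same neutral bundle. So (L1) fails, and $\Ord=\N$. This happens in a diffusively coupled network of identical cells at a Hopf point, however strongly it contracts toward $\Mall$. Contraction toward $\Mall$ is thus not sufficient in the spatio-temporal case.

\subsection{Robust counters}

Corollary~\ref{cor:ord} gives all the restrictions on the set of orders.

\begin{thm}\label{thm:counter}
Every nonempty finite subset of $\N$ that is closed under taking divisors equals $\Ord$ for some smooth planar system with $\Gamma$ trivial, $U=[0,2\pi]$ and $X$ a disc.
\end{thm}

\begin{proof}
List the set as $k_1,\dots,k_m$. Use polar coordinates $(r,\vartheta)$ on the disc of radius $m+1$. On the annulus $|r-j|\leq\frac14$, put $s=r-j$, $k=k_j$ and $\psi=k\vartheta-u$, and let
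\[
\dot\vartheta=-\sin\psi,\qquad \dot s=\mu^2-s^2-(1-\cos\psi).
\]
Join these fields to $\dot x=-x$ by a partition of unity, so that $\dot x=-x$ near the origin and $\dot r<0$ elsewhere outside the annuli. Take $\mu$ small and $\eps\ll\mu^2$. In this proof, $o(1)$ refers to $\mu\to0$.

\emph{Each $k_j$ occurs.} Take $u(t)=\lambda t$ modulo $2\pi$, with $\lambda>0$ small and $T=2\pi/\lambda$. There is a solution with $\psi$ and $s$ constant, given by $k\sin\psi=-\lambda$ with $\psi$ near $0$, and $s^2=\mu^2-(1-\cos\psi)$. It has $\dot\vartheta=\lambda/k$, so its order is $k$.

\emph{Every order divides some $k_j$.} Let $x$ be a solution of finite order under an $\eps$-forcing. Being periodic, it cannot meet a circle on which $\dot r$ is uniformly negative. If it stays near the origin, where the system is contracting, its order is one. Otherwise it stays in a band $|s|\leq2\mu$. Integrating the equation for $s$ then gives
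\begin{equation}\label{eq:avg}
\int_t^{t+1}(1-\cos\psi)\leq5\mu\qquad\text{for all }t.
\end{equation}
For two periodic solutions in this band, $k(\vartheta-\vartheta')=\psi-\psi'$ is uniformly Lipschitz in time. By (\ref{eq:avg}), $\vartheta-\vartheta'$ therefore stays within $o(1)$ of a fixed multiple of $2\pi/k$. These multiples add when three solutions are compared. Applied to $x(t),x(t+T),\dots,x(t+kT)$, this shows that $x(t+kT)$ and $x(t)$ stay within $o(1)$ of each other.

Their difference $(\Delta\vartheta,\Delta s)$ solves a linear equation. By (\ref{eq:avg}), its matrix is within $o(1)$ of $\mathrm{diag}(-k,0)$ in $L^1$ on each unit interval. The backward time-one maps are thus close to $\mathrm{diag}(e^k,1)$. They preserve the cone $|\Delta s|\leq|\Delta\vartheta|$, and at least double $|\Delta\vartheta|$ on it. Now $\Delta s$ is periodic with mean zero, so it vanishes at some time. Going backward from that time, the difference would be unbounded unless it is zero. Hence $x(t+kT)=x(t)$.
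\end{proof}

For instance, $\Ord=\{1,3\}$ is possible. Such a system counts the cycles of its input modulo three, yet no input and no small disturbance makes it count modulo two. By Theorem~\ref{thm:main}, all its responses to periodic inputs converge.

\section{Discussion}

Theorem~\ref{thm:main} is global in the trapping region, and assumes no monotonicity, coupling structure or genericity. It shows that the one-dimensional mechanism behind Massera's theorem is, together with uniform contraction and expansion, the only way for a driven system to converge robustly. For the question of G\'erard and Slotine, laminarity is the exact condition under which the output robustly inherits a power of the input symmetry. Whether it inherits the symmetry itself is then decided by the finite set $\Ord$, and Theorem~\ref{thm:counter} shows that this last step cannot be dropped.

The result has two main limitations. First, robustness is essential. In a non-laminar system we produce all orders with the help of disturbances, and the inputs alone need not produce them. These disturbances are only $C^1$-small. Apart from the case $q=2$ of Remark~\ref{rem:affine}, we do not know whether disturbances small in a stronger norm would suffice.

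Second, the bound $K$ comes from compactness and is not explicit, and laminarity is not a pointwise test on the Jacobian. It would be useful to have computable certificates for it, playing the role that metrics play for contraction.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:maps}}
\label{app:maps}

\begin{proof}
By Gronwall's inequality, the undisturbed flow maps over times in $[1,2]$ are uniformly bi-Lipschitz and have equicontinuous derivatives. They equal the identity outside a fixed ball, and send $X$ into a fixed compact subset of its interior. The Arzel\`a--Ascoli theorem gives compactness in $\D$.

The same inequality shows that a small disturbance changes these maps uniformly little in $C^1$. We have $P^m(x(0))=\gamma^mx(mT)$, and $[0,mT]$ splits into intervals with lengths in $[1,2]$. This proves (b).

For (a), write an element of $\F_\delta$ as $\gamma\circ(\varphi_{t_1}+w)$. Here $\varphi_t$ is the undisturbed flow for some input $u$, and $w$ has $C^1$ norm less than $\delta$. For small $\delta$ the maps $\tilde\varphi_t=\varphi_t+(t/t_1)w$, $0\leq t\leq t_1$, are diffeomorphisms. They are the flow of (\ref{eq:sys}) with
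\[
d(x,t)=g\big(\varphi_t(z),u(t)\big)-g\big(x,u(t)\big)+w(z)/t_1,\qquad z=\tilde\varphi_t^{-1}(x).
\]
The map $\varphi_t\circ\tilde\varphi_t^{-1}=\id-(t/t_1)\,w\circ\tilde\varphi_t^{-1}$ is $C^1$-close to the identity, and $\partial g/\partial x$ is uniformly continuous. So the size of $d$ tends to zero with $\delta$.

By equivariance, conjugating such a flow by an element of $\Gamma$ gives another one, with a disturbance of the same size. Hence any composition of elements of $\F_\delta$ has the form $x(0)\mapsto\gamma x(T)$, for some input and disturbance on $[0,T)$. Extend both to all times by the symmetry $(\gamma,T)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\label{app:local}

\begin{proof}
Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Since $\F$ is compact, $DG$ varies by $o(1)$ on balls of radius $2\delta$. For $0<\varrho\leq\delta$, consider
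\[
z\mapsto\chi(|z-x|/\varrho)\,\big[G(x)+B(z-x)-G(z)\big].
\]
On its support the bracket has derivative $o(1)$ and length $o(1)\varrho$. So this map has $C^1$ norm $o(1)$.

For (a), add this map to $G$ with $\varrho=\delta$. Also add $x'-G(x)$ times a fixed cutoff equal to $1$ near $X$.

For (b), add the same map centered at $y$, with $\varrho\leq\min(\delta,|y-x|/4)$. Also add
\[
\chi\big(4|z-y|/|y-x|\big)\,\big(y'-G(y)\big),
\]
whose $C^1$ norm is $O(\delta)$.

For (c), write $z=x+s\xi+w$ with $w\perp\xi$, and send $z$ to $z+\chi(|w|/|\xi|)\,b(s)$. The added term has $C^1$ norm $O(\delta)$.
\end{proof}

\end{document}
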